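\documentclass[12pt,letterpaper]{article}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\bs}{\mathbf{s}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bSigma}{\bm{\Sigma}}\newcommand{\bPhi}{\bm{\Phi}}\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\R}{\mathbb{R}}\newcommand{\hil}{\mathcal{H}}\newcommand{\domain}{\mathcal{D}}
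\newcommand{\normal}{\mathcal{N}}\newcommand{\order}{\mathcal{O}}
\newcommand{\adens}{\widehat{f}}
\DeclareMathOperator{\E}{E}\DeclareMathOperator{\var}{var}\DeclareMathOperator{\KL}{KL}

\title{Exponentially accurate sparse general Vecchia approximations, and why they must mix latent and response conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the general Vecchia framework of Katzfuss and Guinness, a latent value of a Gaussian process may condition on other latent values or on noisy responses. We show that combining the two is exponentially more powerful than using either alone. For a Mat\'ern process of any smoothness, observed with noise at $n$ arbitrary locations in any fixed dimension, we construct a sparse general Vecchia approximation whose density for the data is within Kullback--Leibler divergence $\epsilon$ of the truth. Its Cholesky factors have $n\,\mathrm{polylog}(n/\epsilon)$ nonzeros, there is no fill-in, and the latent variables are integrated out exactly. The same graph works for nonstationary models with rough coefficients. Conversely, for gridded data in two or more dimensions, accuracy requires columns of polynomial size if one conditions only on responses or only on latent values, whatever the ordering, knots and conditioning sets. It also requires polynomial size for the original nearest-neighbor rule for mixing the two. Our construction has a few very large conditioning vectors, and we prove that these cannot be avoided if the graph is to work at all noise levels.
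\end{abstract}

\section{Introduction}

Spatial data are routinely modeled as a Gaussian process (GP) plus independent noise. The exact likelihood of $n$ observations takes cubic time to evaluate, and one of the most successful remedies is that of \citet{Vecchia1988}, in which each variable conditions on only some of its predecessors. Noise creates a dilemma for this approach. Conditioning on the responses is cheap but inaccurate. Conditioning on the latent process \citep{Datta2016} is more accurate, but integrating out the latent values then causes fill-in in a Cholesky factor.

\citet{KG2021} introduced a framework that permits both kinds of conditioning. Within it they identified a class without fill-in, the sparse general Vecchia (SGV) approximations. They proved that SGV lies between the two pure strategies in Kullback--Leibler (KL) divergence for the joint law of the latent values and the data. As they pointed out, this comparison need not carry over to the density of the data, which is what inference uses \citep[see also][]{ZB2018}. It was left open whether any SGV approximation of near-linear size is accurate for that density, and whether mixing gains anything essential.

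The existing guarantees concern noiseless data. \citet[Thm.~3.4]{SKO2021} obtain KL divergence $\epsilon$ with conditioning sets of size $\order(\log^d(n/\epsilon))$ for Green's functions of integer-order elliptic operators with zero boundary conditions, at homogeneously spread locations; \citet{Kang2024} derive statistical consequences. \citet[Sect.~4.1]{SKO2021} describe noise as a major open problem and propose an incomplete Cholesky factorization, supported by heuristics and experiments; see also \citet{Nag2026}. \citet{GS2022} use an EM algorithm with stochastic trace estimates. Other recent work combines Vecchia approximations with low-rank terms \citep{KW2026}, or conditions on linear combinations of the data, given a fast linear solver \citep{AG2026}. Hierarchical matrices give quasilinear likelihoods when ranks are held fixed \citep{Geoga2020}, and observed costs near $n^{3/2}$ in the plane when a tolerance is enforced \citep{Minden2017}.

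In this article, we answer both questions. We construct an SGV approximation whose error for the data density decays exponentially in a resolution parameter (Theorem~\ref{thm:upper}) and which can be computed in near-linear time (Theorem~\ref{thm:cost}). There are no restrictions on the smoothness, the dimension or the locations. We then prove that neither pure strategy can match it, nor can the nearest-neighbor version of SGV (Theorem~\ref{thm:lower}). For the exponential covariance on a planar grid with fixed noise variance, the results read as follows.

\begin{center}\small
\begin{tabular}{ll}
\hline
Conditioning & KL divergence at most 1 for the data\\ \hline
responses only & needs at least $cn^{4/3}$ nonzeros\\
latent values only & needs at least $cn^{6/5}$ operations for the factorization\\
SGV with $m\le n^a$ nearest neighbors & fails: the divergence is at least $cn^{2/3}/m$\\
SGV of Section~\ref{sec:construction} & is attained in $n\,\mathrm{polylog}(n)$ operations\\ \hline
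\end{tabular}
\end{center}
Here $a$ and $c$ are positive constants.

The main idea is to give up on the joint law. Every region of a recursive partition receives its own knots, which extend into the neighboring regions. Knots of neighboring regions never condition on each other, so there is no fill-in. Dependence between regions is restored by conditioning the knots on nearby earlier responses. In depth-first order, the inconsistency between overlapping knots costs nothing once they are integrated out (Proposition~\ref{prop:tree}).

Several ingredients come from earlier work. The tree of knots is that of the multi-resolution approximation \citep{Katzfuss2017}, and overlapping tree nodes were used for image estimation by \citet{Irving1997}. Our screening estimate follows the energy-decay method of \citet{MP2014} and \citet{OS2019}, which \citet{SSO2021} brought to GPs; \citet{SKO2021} suspected that such decay survives noise. Fractional smoothness is handled by adding a dimension, as in \citet{MO1969} and \citet{CS2007}. Separators have long been used to bound the cost of elimination from below \citep{LRT1979}, and \citet{Stein2014} gave KL lower bounds for low-rank models.

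Section~\ref{sec:setting} describes the setting. Section~\ref{sec:sgv} presents the approximation and its accuracy, Section~\ref{sec:computation} its computation, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:local} collects local estimates, and Appendix~\ref{app:proofs} contains the proofs.

\section{General Vecchia approximations of noisy Gaussian processes\label{sec:setting}}

\subsection{Model and approximations}

We observe $z_i=y(\bs_i)+\varepsilon_i$ at distinct locations $\bs_1,\ldots,\bs_n\in[0,1)^d$. The $\varepsilon_i$ are independent $\normal(0,\tau^2)$ with $\tau>0$, and $y(\cdot)$ is a centered GP independent of them. Write $\bSigma=\bK+\tau^2\bI$ for the covariance matrix of $\bz$. Our main example is the Mat\'ern process with variance $\sigma^2$, inverse range $\kappa$ and smoothness $\nu>0$. Its spectral density is proportional to $\sigma^2\kappa^{2\nu}(\kappa^2+|\xi|^2)^{-\alpha}$, where $\alpha=\nu+d/2$. With $\beta=\min(2\nu,1)$, it satisfies
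\begin{equation}\label{eq:holder}
\E\big(y(\bs)-y(\bs')\big)^2\le C\sigma^2(\kappa|\bs-\bs'|)^{\beta}.
\end{equation}

A general Vecchia approximation uses ordered latent vectors $\by_1,\by_2,\ldots$. These contain the values $y(\bs_i)$ and possibly values at unobserved locations, called knots. Each response is ordered directly after its latent value. For index sets $q_y(j)$ and $q_z(j)$ of earlier latent vectors and earlier responses, the approximation is
\[
\adens(\by,\bz)=\prod_j f(\by_j\mid\by_{q_y(j)},\bz_{q_z(j)})\prod_{i=1}^n f(z_i\mid y(\bs_i)),
\]
where $f$ denotes exact densities. It is \emph{standard} if all $q_y(j)$ are empty and \emph{latent} if all $q_z(j)$ are empty. It is \emph{SGV} if $j<k$ and $j,k\in q_y(i)$ imply $j\in q_y(k)$. We measure its error by
\[
\KL_z=\KL\big(f(\bz)\,\|\,\adens(\bz)\big),\qquad \adens(\bz)=\textstyle\int\adens(\by,\bz)\,d\by .
\]

The precision matrix of $\adens(\by,\bz)$ is $\bU\bU'$, where $\bU$ is upper triangular and each column holds the scaled coefficients of one regression. Let $\bU_Y$ and $\bU_Z$ be its latent and response rows. Let $\bW=\bU_Y\bU_Y'=\bV\bV'$, with $\bV$ the upper-triangular Cholesky factor obtained by eliminating in reverse order. The precision matrix of $\adens(\bz)$ is
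\begin{equation}\label{eq:schur}
\bU_Z\bU_Z'-\bU_Z\bU_Y'\bW^{-1}\bU_Y\bU_Z',
\end{equation}
and $\adens(\bz)$ is obtained from the diagonals of $\bU$ and $\bV$, sparse products, and one triangular solve \citep[Props.~1--2]{KG2021}.

\subsection{A local representation of the Mat\'ern process\label{sec:extension}}

We will place knots in a domain $\domain\supset\R^d$ on which the process has a local energy. If $\alpha$ is an integer, let $p=\alpha$ and $\domain=\R^d$, let $\mu$ be Lebesgue measure, and set
\[
e(u)=\sum_{j=0}^p\binom pj\kappa^{2(p-j)}|\nabla^ju|^2,
\]
where $|\nabla^ju|^2$ sums over all ordered $j$-tuples of coordinates of $\bs$. Otherwise, let
\[
p=\lceil2\alpha\rceil,\quad\theta=\alpha/p,\quad b=1-2\theta\in[0,1),\quad\domain=\R^d\times[0,\infty),\quad d\mu=t^b\,d\bs\,dt,
\]
add $(\partial_tu)^2$ to $e(u)$, and identify $\bs$ with $(\bs,0)$. We write everything for this second case; for the first, delete $t$. Let $\hil$ be the space of functions with $\int e(u)\,d\mu<\infty$.

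\begin{prop}\label{prop:extension}
There is $c_0=c_0(d,\nu)$ such that, with $c_*=c_0\sigma^{-2}\kappa^{-2\nu}$, the space $\hil$ with squared norm $c_*\int e(u)\,d\mu$ is the reproducing-kernel Hilbert space (RKHS) of a GP on $\domain$ whose restriction to $\R^d$ is the Mat\'ern process.
\end{prop}

The extension leaves the model for the data unchanged. For $\nu=1/2,1,3/2,\ldots$, the weighted space can be avoided altogether. Either $\alpha$ is an integer, or it becomes one when the locations are viewed as points of $\R^{d+1}$. All knots are then ordinary values of a Mat\'ern field.

Stationarity will play no role. We say that a GP on $\domain$ is of \emph{Mat\'ern type} with constant $A$ if its RKHS is $\hil$ with inner product $\langle u,v\rangle=c_*\int\mathfrak a(u,v)\,d\mu$. Here $\mathfrak a$ is a symmetric bilinear form in the derivatives that appear in $e$, with measurable coefficients, such that
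\begin{equation}\label{eq:type}
|\mathfrak a(u,v)|\le A\,e(u)^{1/2}e(v)^{1/2}\ \text{ pointwise},\qquad\int\mathfrak a(u,u)\,d\mu\ge A^{-1}\int e(u)\,d\mu .
\end{equation}
For $d\le3$, an example is the solution of $(\kappa(\bs)^2-\Delta)y=\text{white noise}$ \citep{LRL2011}, with $\kappa(\cdot)$ measurable and bounded between two positive constants. By equivalence of norms, a process of Mat\'ern type has variance at most $A\sigma^2$ and satisfies \eqref{eq:holder}. Unless stated otherwise, $c$, $C$ and the constants in $\order(\cdot)$ are positive and depend only on $d$, $\nu$ and $A$.

\section{An accurate sparse general Vecchia approximation\label{sec:sgv}}

\subsection{Depth-first ordering}

Consider a rooted tree whose internal vertices are latent vectors and whose leaves are the responses. Order the vertices depth first, with each vertex preceding its descendants. For a vertex $v$, let $\bx_v$ be its variable, $a(v)$ its ancestors, and $h(v)$ the responses that precede it.

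\begin{prop}\label{prop:tree}
If $\adens(\by,\bz)=\prod_vg_v(\bx_v\mid\by_{a(v)},\bz_{h(v)})$ for any conditional densities $g_v$, then
\begin{equation}\label{eq:tree}
\KL_z\le\sum_v\E_f\log\frac{f(\bx_v\mid\by_{a(v)},\bz_{h(v)})}{g_v(\bx_v\mid\by_{a(v)},\bz_{h(v)})}.
\end{equation}
If $g_v=f(\bx_v\mid\by_{a(v)},\bz_{q})$ with $q\subset h(v)$, the term for $v$ is the conditional mutual information $I(\bx_v;\bz_{h(v)\setminus q}\mid\by_{a(v)},\bz_q)$.
\end{prop}

In the corresponding formula for the joint divergence, the numerator conditions on \emph{all} earlier latent vectors. In \eqref{eq:tree}, only the ancestors appear. A latent vector is therefore not penalized for ignoring an earlier branch, even one with knots at almost the same locations.

\subsection{Knots and conditioning\label{sec:construction}}

Fix integers $\rho,L\ge1$. A \emph{cube} of level $l\in\{0,\ldots,L\}$ is a half-open dyadic cube of side $2^{-l}$ that contains an observed location. These cubes form a tree with root $[0,1)^d$. We write $2B$ and $3B$ for the concentric dilations of a cube $B$.

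A \emph{cell} of width $h$ is a set $(\bs_0+[0,h]^d)\times[jh^p,(j+1)h^p]$ with an integer $j\ge0$. Given an offset $\omega\in(0,1)$, its $p^d$ knots are
\[
\big(\bs_0+h(\mathbf i+\omega\mathbf 1)/p,\ (j+\omega)h^p\big),\qquad\mathbf i\in\{0,\ldots,p-1\}^d .
\]
For a cube $B$ of level $l$, set $h_l=2^{-l}/(4\rho)$ and
\[
B^+=\overline{2B}\times[0,2\rho h_l^p].
\]
Tile $B^+$ with cells of width $h_l$, and let $\by_B$ hold the process values at their knots, using an offset $\omega_B$. For almost every choice of the offsets, all knots are distinct from each other and from the observed locations, and we fix such a choice. Each $\by_B$ has length $r=\order(\rho^{d+1})$.

Attach each $y(\bs_i)$ as a child of its level-$L$ cube, attach $z_i$ to $y(\bs_i)$, and order the tree depth first. The conditioning is as follows.
\begin{enumerate}[itemsep=1pt]
\item Every latent vector conditions on all of its ancestors.
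\item In addition, $\by_B$ conditions on $\bz_{P(B)}$, the earlier responses located in $3B$.
\end{enumerate}
Of any two ancestors of a vertex, the earlier is an ancestor of the later. Hence this is an SGV approximation. Its graph depends only on the locations, $\nu$, $\rho$, $L$ and the offsets.

\subsection{Accuracy}

The knots of the parent of $B$ form a screen around $B^+$. The next result shows that the screen works no matter how many noisy observations are conditioned on, or where they lie.

\begin{prop}\label{prop:screen}
Let $y(\cdot)$ be of Mat\'ern type and let $B$ be a cube of level $l\ge1$. Let $\by_a$ be finitely many process values that include the knots of the parent of $B$, and let $\by_*$ be finitely many process values in $B^+$. Let $P$ and $P'$ be disjoint sets of responses, with those in $P'$ located outside $3B$. Then
\[
I(\by_*;\bz_{P'}\mid\by_a,\bz_P)\le C\,|P'|\,(\sigma^2/\tau^2)\,e^{-c\rho}.
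\]
Repeated observation locations are allowed.
\end{prop}

For $\epsilon\in(0,1)$, define
\[
\Lambda=\log\big\{2+n(1+\kappa)(1+\sigma^2/\tau^2)/\epsilon\big\}.
\]

\begin{thm}\label{thm:upper}
Let $d\ge1$ and $\nu>0$, and let $y(\cdot)$ be of Mat\'ern type. For any $n$ distinct locations in $[0,1)^d$, the SGV approximation of Section~\ref{sec:construction} satisfies
\[
\KL_z\le C\,\frac{\sigma^2}{\tau^2}\Big(n^2Le^{-c\rho}+n(\kappa2^{-L})^{2\nu}\Big).
\]
In particular, for a sufficiently large constant $C_1$ and $\rho=L=\lceil C_1\Lambda\rceil$, we have $\KL_z\le\epsilon$. With this choice, $\bV$ has $\order(\Lambda^{d+2})$ nonzeros per column, and $\bU$ and $\bV$ have $\order(n\Lambda^{2d+4})$ nonzeros in total.
\end{thm}

Because $\kappa$ enters $\Lambda$ logarithmically, the theorem covers increasing-domain as well as infill asymptotics. It also applies directly to parameter inference. Take any prior on $(\sigma^2,\kappa,\tau^2)$ with compact support in $(0,\infty)^3$, and use the largest $\Lambda$ on that support. One graph then serves all parameter values. By the chain rule, the expected KL divergence between the exact and the approximate posterior is at most $\epsilon$.

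\section{Inference and computations\label{sec:computation}}

The sets $P(B)$ are small on average, but near the root they may contain a constant fraction of the data. The corresponding columns of $\bU$ cannot be obtained by dense kriging. However, each $\bz_{P(B)}$ is itself a noisy data set to which Theorem~\ref{thm:upper} applies, and this leads to a recursion. We count exact operations on real numbers, with one evaluation of the covariance function on $\domain$ counting as one operation.

\begin{thm}\label{thm:cost}
In the setting of Theorem~\ref{thm:upper}, with $C_1$ sufficiently large, one can compute in $\order(n\Lambda^{6d+11})$ operations Gaussian conditional densities on the same graph whose product has $\KL_z\le\epsilon$. The likelihood of this model is then evaluated exactly in $\order(n\Lambda^{3d+6})$ operations.
\end{thm}

The computed regressions differ slightly from the exact ones, and the bound includes this error. The output is a normalized Gaussian density. No incomplete factorization, iterative solver or trace estimate is used.

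\section{Limits of other conditioning strategies\label{sec:lower}}

In this section, $d\ge2$, the process is Mat\'ern with $\sigma^2=\kappa=1$, and the locations are the centers of the $n=k^d$ congruent subcubes of $[0,1)^d$. Any number of knots is allowed, on any Gaussian extension of $y(\cdot)$ that is independent of the noise. We treat all latent variables as scalars. This loses nothing, since a vector can be split into entries that condition on each other.

The \emph{width} $w$ of an approximation is the largest number of structural off-diagonal nonzeros in a column of the Cholesky factor of $\bW$, for whichever elimination order is used. The graph of $\bW$ then has treewidth at most $w$. The filled graph contains a clique of size $w+1$, so standard elimination takes at least $cw^3$ operations.

\begin{thm}\label{thm:lower}
The following hold for all sufficiently large $n$. In (a)--(c), $\tau$ is fixed and the constants may depend on it.
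\begin{enumerate}[(a),itemsep=2pt]
\item Every standard approximation with average conditioning size $m$ has
\[
\KL_z\ge c\,n/(m+1)-C\,n^{d/(2\nu+d)}.
\]
Thus $\KL_z\le1$ requires $m\ge c\,n^{2\nu/(2\nu+d)}$.
\item Every latent approximation with $\KL_z\le1$ has
\[
w\ge c\,n^{(d-1)\zeta},\qquad\zeta=\min\Big\{\frac1d,\frac2{4\nu+d+1}\Big\}.
\]
This remains true if its regression coefficients and conditional variances are chosen freely.
\item Consider an SGV approximation without knots, in any ordering. Suppose each variable after the first conditions on its $m$ nearest earlier neighbors (or on all earlier locations if there are fewer), at least one of them through its latent value. There is $a>0$ such that, for $1\le m\le n^a$,
\[
\KL_z\ge c\,n^{d/(2\nu+d)}\,m^{-1/(d-1)}.
\]
\item For each integer $w$ with $C\le w\le c\,n^{(d-1)/d}$, there is a noise variance $\tau^2\asymp n\,w^{-(2\nu+d)/(d-1)}$ at which every general Vecchia approximation of width at most $w$ with $\KL_z\le1$ satisfies
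\[
\sum_j|q_z(j)|^2\ge c\,n^2\,w^{-(2\nu+d+1)/(d-1)} .
\]
\end{enumerate}
\end{thm}

Part (c) covers the greedy rule of \citet[Sect.~5]{KG2021}. Part (b) covers latent nearest-neighbor GPs, multi-resolution approximations, and any latent Gaussian Markov random field observed with noise. It forces superlinear factorization time when $\nu<(5d-7)/4$. For every $\nu$, part (d) with the largest allowed $w$ shows that latent approximations need $c\,n^{3(d-1)/d}$ operations at some $\tau^2\asymp n^{-2\nu/d}$.

All these noise levels are polynomial in $n$, so Theorem~\ref{thm:upper} attains polylogarithmic width at each of them. At the other end of its range, (d) explains the shape of our graph. Suppose an approximation has polylogarithmic width and $n\,\mathrm{polylog}(n)$ nonzeros, and is accurate at the noise level in (d). Then one of its conditioning vectors contains at least $n/\mathrm{polylog}(n)$ responses.

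Parts (b)--(d) follow from one tradeoff. Define the \emph{response load}
\[
T=\sum_j|q_z(j)|\sum_{i\in q_z(j)}\var\big(y(\bs_i)\mid\by_{q_y(j)}\big).
\]

\begin{prop}\label{prop:tradeoff}
There are constants $M_0,c_1,c>0$, depending only on $d$ and $\nu$, with the following property. Let $M\ge M_0$ and $w\ge1$ be integers, let $\tau>0$, and put
\[
\delta=M/k,\qquad\gamma=n\delta^{2\nu+d}/\tau^2,\qquad\bar w=w^{1/(d-1)}.
\]
If $\gamma\le c_1$ and $\delta\bar w\le c_1$, then every general Vecchia approximation with width at most $w$ and $T\le c_1\tau^2\gamma^2n/\bar w$ has
\[
\KL_z\ge c\,\gamma^2\delta^{-d}/\bar w .
\]
\end{prop}

Here $\gamma$ is the signal-to-noise ratio at scale $\delta$. The latent graph can carry only $w+1$ directions of dependence across a balanced separator. The process has many more, and the rest must be carried by response conditioning.

\section{Conclusions and guidelines\label{sec:conclusions}}

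The SGV class contains approximations of noisy Mat\'ern data that are exponentially accurate at near-linear cost. In two or more dimensions, neither of its pure counterparts does so at all noise levels.

The results suggest three guidelines. First, judge an approximation by the data density, using \eqref{eq:tree}, because the joint divergence penalizes overlapping knots that are harmless. Second, use latent conditioning between scales and response conditioning between neighboring regions. Third, budget the total number of nonzeros instead of the size of each conditioning vector.

There are limitations. The constants and the powers of $\Lambda$ are large, we have not analyzed rounding error, and we report no numerical experiments. The guarantee concerns $\adens(\bz)$ and not the posterior of the latent variables under $\adens$. The lower bounds concern exact elimination, so they do not restrict incomplete or iterative methods. Finally, Theorem~\ref{thm:lower}(d) uses a noise level that depends on $n$. At a fixed noise level, we have not ruled out an accurate SGV approximation with uniformly small conditioning vectors that are not nearest-neighbor sets.

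\appendix

\section{Local estimates\label{app:local}}

\begin{lem}\label{lem:cell}
Functions in $\hil$ have continuous versions, and point evaluation is bounded. Suppose $u\in\hil$ vanishes at the knots of a cell $Q$ of width $h$, for some offset. Then
\begin{equation}\label{eq:sup}
\mu(Q)\sup_Qu^2\le Ch^{2p}\int_Qe(u)\,d\mu .
\end{equation}
If also $\phi$ is smooth, with $|\nabla^i\phi|\le Ch^{-i}$ for $0\le i\le p$ and $|\partial_t\phi|\le Ch^{-p}$, then
\begin{equation}\label{eq:cutoff}
\int_Qe(\phi u)\,d\mu\le C\int_Qe(u)\,d\mu .
\end{equation}
\end{lem}

\begin{proof}
First take $Q=[0,1]^d\times[0,1]$, and let $\mathcal E^2=\int_Q\{(\partial_tu)^2+|\nabla^pu|^2\}\,d\mu$. For $\lambda\in(0,1]$, let $u_\lambda(\cdot,t)$ be the average of $u(\cdot,t')$ over $t'\in[(1-\lambda)t,(1-\lambda)t+\lambda]$. These intervals are nested and contain $t$. On any interval of length $\lambda$ in $[0,1]$, we have $\int t^{-b}dt\le C\lambda^{2\theta}$. By Cauchy--Schwarz, $v=u_\lambda(\cdot,t)-u_{\lambda/2}(\cdot,t)$ therefore satisfies
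\[
\|v\|_{L^2}\le C\lambda^\theta\mathcal E,\qquad\|\nabla^pv\|_{L^2}\le C\lambda^{\theta-1}\mathcal E
\]
on $[0,1]^d$. The Gagliardo--Nirenberg inequality gives
\[
\|v\|_\infty\le C\|v\|_{L^2}^{1-d/(2p)}\|v\|_{H^p}^{d/(2p)}\le C\lambda^{\nu/p}\mathcal E .
\]
Summing over $\lambda=2^{-j}$ shows that the continuous functions $u_\lambda$ converge uniformly to a version of $u$, and that $\sup_Q|u-u_1|\le C\mathcal E$.

The function $u_1$ does not depend on $t$, and $\|\nabla^pu_1\|_{L^2}\le C\mathcal E$. Its $H^p$ norm is controlled by the norm of $u$, so evaluation is bounded. By the Bramble--Hilbert lemma and Sobolev embedding, $u_1$ is uniformly within $C\mathcal E$ of a polynomial in $\bs$ of degree less than $p$. If $u$ vanishes at the knots, this polynomial is at most $C\mathcal E$ in modulus on a tensor grid of $p^d$ points with spacing $1/p$, and hence on $[0,1]^d$. Thus $\sup_Q|u|\le C\mathcal E$. (When there is no variable $t$, take $u_1=u$.)

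For a general cell, substitute $(\bs_0+h\bs,h^p(j+t))$. Both terms of $\mathcal E^2$ scale by $h^{2p}$, and the weight becomes proportional to $(j+t)^b$. Since $(j+1)^bt^b\le(j+t)^b\le(j+1)^b$, we obtain \eqref{eq:sup}.

Next, \eqref{eq:sup} and the interpolation inequality for intermediate derivatives, applied for each $t$, give
\[
\int_Q|\nabla^iu|^2d\mu\le Ch^{2(p-i)}\int_Qe(u)\,d\mu,\qquad0\le i\le p .
\]
For $i\le j\le p$, we have $\kappa^{2(p-j)}h^{-2(j-i)}\le\kappa^{2(p-i)}+h^{-2(p-i)}$. By Leibniz's rule, therefore,
\[
e(\phi u)\le Ce(u)+C\sum_{i=0}^ph^{-2(p-i)}|\nabla^iu|^2,
\]
and \eqref{eq:cutoff} follows.
\end{proof}

A cell with $j=0$ has $\mu(Q)=ch^{2p-2\nu}$. A conditional variance $\var(y(\bs)\mid\text{knots})$ is the supremum of $u(\bs)^2$ over functions of unit norm that vanish at the knots. So for $\bs$ in the base of such a cell, \eqref{eq:sup} and \eqref{eq:type} give
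\begin{equation}\label{eq:kriging}
\var\big(y(\bs)\mid\text{knots of }Q\big)\le C\sigma^2(\kappa h)^{2\nu}.
\end{equation}

The next lemma uses the setting and notation of Section~\ref{sec:lower}. Fix an integer $q>2\nu+d$.

\begin{lem}\label{lem:test}
There are $M_0,\delta_0,c,C>0$ with the following property. Let $M\ge M_0$ and $\delta=M/k\le\delta_0$. Let $X$ and $X'$ be disjoint sets, each of at least $M^d/8$ grid points, in a box of side $2\delta$ with center $\bs_0$. Then there are unit vectors $\bu$ and $\bv$, supported on $X$ and $X'$ and with entries at most $CM^{-d/2}$ in modulus, such that
\begin{equation}\label{eq:test}
|\bu'\bK\bv|\ge cM^d\delta^{2\nu},\qquad|(\bK\bu)_i|+|(\bK\bv)_i|\le CM^{d/2}\delta^{2\nu}\big(1+|\bs_i-\bs_0|/\delta\big)^{2\nu-q}
\end{equation}
for all $i$.
\end{lem}

\begin{proof}
Let $G(\bx)=|\bx|^{2\nu}$, multiplied by $\log|\bx|$ if $\nu$ is an integer. The series expansion of the Mat\'ern covariance $K$ gives
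\begin{equation}\label{eq:expansion}
K(\delta\bx)=\pi_\delta(\bx)+\delta^{2\nu}\{c_\nu G(\bx)+o(1)\}\qquad(\delta\to0),
\end{equation}
uniformly on bounded sets. Here $c_\nu\ne0$, and $\pi_\delta$ is a polynomial of degree at most $2\nu$. It also gives $|\nabla^qK(\bx)|\le C|\bx|^{2\nu-q}$ on bounded sets away from $\bx=\mathbf 0$.

We choose $\bu$ and $\bv$ orthogonal to the space $\mathcal P$ of polynomials of degree less than $q$. Given the bound on their entries, the second inequality in \eqref{eq:test} then follows from \eqref{eq:expansion} when $|\bs_i-\bs_0|\le2\sqrt d\,\delta$, and from Taylor's theorem otherwise.

Suppose no constants allow such vectors to satisfy the first inequality. Then there is a sequence of pairs $(X,X')$, with $M\to\infty$ and $\delta\to0$, such that any fixed $c$ and $C$ eventually fail. Rescale the box to $[0,2]^d$ and give each point mass $M^{-d}$. Along a subsequence, the two measures converge weakly to measures $\mu_1$ and $\mu_2$. Both are dominated by Lebesgue measure and have mass at least $1/8$.

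We claim that the operator $\mathcal G:L^2(\mu_2)\to L^2(\mu_1)$ with kernel $G(\bx-\bx')$ has infinite rank. If its rank were less than $J$, then $\det[G(\bx_i-\bx_j')]_{i,j\le J}$ would vanish on a set of positive Lebesgue measure. This determinant is real analytic on the set where all $\bx_i\ne\bx_j'$, which is connected because $d\ge2$. It would therefore vanish identically, and $J$ distinct translates of $G$ would be linearly dependent. This is impossible, as each translate fails to be smooth at exactly one point.

Consequently, $\mathcal G$ remains nonzero after projecting out $\mathcal P$ on both sides. By density, there are polynomials $g_1$ and $g_2$, orthogonal to $\mathcal P$ in $L^2(\mu_1)$ and $L^2(\mu_2)$ respectively, with
\[
\iint g_1(\bx)G(\bx-\bx')g_2(\bx')\,d\mu_1(\bx)\,d\mu_2(\bx')\ne0.
\]
The discrete Gram matrices of $\mathcal P$ converge to nonsingular limits. Projecting out $\mathcal P$ with respect to the discrete measures thus changes $g_1$ and $g_2$ by $o(1)$ uniformly. Evaluate the resulting functions on $X$ and $X'$ and normalize. By \eqref{eq:expansion}, these vectors satisfy the first inequality and the entry bound with fixed constants, a contradiction.
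\end{proof}

Finally, let $\psi(\lambda)=\lambda-1-\log\lambda$. If $\lambda_i$ are the eigenvalues of $\bSigma^{1/2}\widetilde\bSigma^{-1}\bSigma^{1/2}$, then
\begin{equation}\label{eq:psi}
\KL\big(\normal(\mathbf 0,\bSigma)\|\normal(\mathbf 0,\widetilde\bSigma)\big)=\tfrac12\sum_i\psi(\lambda_i),\qquad\psi(\lambda)\ge\tfrac14\min\{(\lambda-1)^2,|\lambda-1|\}.
\end{equation}

\section{Proofs\label{app:proofs}}

\begin{proof}[Proof of Proposition~\ref{prop:extension}]
For integer $\alpha$, this is Plancherel's theorem. Otherwise, $\hil$ is an RKHS by Lemma~\ref{lem:cell}. With $\lambda=(\kappa^2+|\xi|^2)^{p/2}$ and the unitary Fourier transform in $\bs$,
\[
\int e(u)\,d\mu=\int_{\R^d}\int_0^\infty\big(|\partial_t\widehat u|^2+\lambda^2|\widehat u|^2\big)\,t^b\,dt\,d\xi .
\]
By rescaling $t$, the minimum of the inner integral given $\widehat u(\xi,0)$ is $c\lambda^{2\theta}|\widehat u(\xi,0)|^2$, where $c>0$ because $b<1$. The RKHS of a restricted process carries the minimal-extension norm. Since $\lambda^{2\theta}=(\kappa^2+|\xi|^2)^\alpha$, this is the Mat\'ern norm for a suitable $c_0$.
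\end{proof}

Since $\hil$ contains all smooth bump functions, process values at distinct points have a nonsingular covariance matrix. All the densities used below therefore exist.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $\bz_{[v]}$ be the responses in the subtree rooted at $v$. Let $\widehat g_v(\bz_{[v]}\mid\by_{a(v)},\bz_{h(v)})$ be the product of the factors of $\adens$ in that subtree, integrated over its latent variables. Let $\mathcal K_v$ be the expected KL divergence between $f(\bz_{[v]}\mid\by_{a(v)},\bz_{h(v)})$ and $\widehat g_v$, and let $t_v$ be the term for $v$ in \eqref{eq:tree}. At a leaf, $\mathcal K_v=t_v$. At the root, $\mathcal K_v=\KL_z$.

Let an internal vertex $v$ have children $v_1,\ldots,v_J$, in order. Then $a(v_j)=a(v)\cup\{v\}$, and $h(v_j)$ consists of $h(v)$ and the responses below $v_1,\ldots,v_{j-1}$. Hence, exactly,
\[
f(\bx_v,\bz_{[v]}\mid\by_{a(v)},\bz_{h(v)})=f(\bx_v\mid\by_{a(v)},\bz_{h(v)})\prod_jf(\bz_{[v_j]}\mid\by_{a(v_j)},\bz_{h(v_j)}).
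\]
No factor of $\adens$ involves a latent variable from an earlier sibling's subtree, so $\widehat g_v=\int g_v\prod_j\widehat g_{v_j}\,d\bx_v$. Before integration over $\bx_v$, the expected divergence between the two products is $t_v+\sum_j\mathcal K_{v_j}$. Marginalization cannot increase it, so $\mathcal K_v\le t_v+\sum_j\mathcal K_{v_j}$. Induction gives \eqref{eq:tree}. The last statement is the definition of conditional mutual information.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Let $\hil_0$ consist of the functions in $\hil$ that vanish at the locations of $\by_a$. The conditional covariance of $y(\cdot)$ given $(\by_a,\bz_P)$ is the reproducing kernel of $\hil_0$ with inner product
\[
[u,v]=\langle u,v\rangle+\tau^{-2}\sum_{i\in P}u(\bs_i)v(\bs_i).
\]
Fix $j\in P'$, and let $u\in\hil_0$ represent evaluation at $\bs_j$. Then $[u,u]=\var(y(\bs_j)\mid\by_a,\bz_P)\le A\sigma^2$. Let $\Delta_j$ be the decrease in this variance caused by also conditioning on $\by_*$. It is the squared norm of the projection of $u$ onto the representers of $\by_*$, so
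\begin{equation}\label{eq:drop}
\Delta_j=\min\big\{[v,v]:v\in\hil_0,\ v=u\text{ at the locations of }\by_*\big\}.
\end{equation}

Let $h=h_{l-1}=2^{-l}/(2\rho)$. For $\rho\le i\le2\rho$, let $R_i$ be the product of $\overline B$, enlarged by $ih$ on every side, with $[0,ih^p]$. Then $B^+\subset R_\rho$, and $R_{2\rho}=\overline{3B}\times[0,2\rho h^p]$. Every $R_i$ is a union of cells of the parent of $B$, and $u$ vanishes at the knots of each of these cells. Put $G_i=c_*\int_{R_i}e(u)\,d\mu$.

For $\rho\le i<2\rho$, choose a smooth $\phi_i$ that equals 1 on $R_i$ and vanishes outside the interior of $R_{i+1}$ relative to $\domain$, with the derivative bounds of Lemma~\ref{lem:cell}. Both $\phi_iu$ and $\phi_i^2u$ lie in $\hil_0$. Since $\phi_i(\bs_j)=0$, we have $[u,\phi_i^2u]=0$. In the difference $[\phi_iu,\phi_iu]-[u,\phi_i^2u]$, the sums over $P$ cancel exactly, and the integrands agree outside $R_{i+1}\setminus R_i$. Applying \eqref{eq:type}, and \eqref{eq:cutoff} on each cell of this shell, gives
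\[
A^{-1}G_i\le[\phi_iu,\phi_iu]=c_*\int_{R_{i+1}\setminus R_i}\big\{\mathfrak a(\phi_iu,\phi_iu)-\mathfrak a(u,\phi_i^2u)\big\}\,d\mu\le C(G_{i+1}-G_i).
\]
Thus $G_i\le(1-c)G_{i+1}$, and $G_{2\rho}\le A[u,u]\le C\sigma^2$. Taking $v=\phi_\rho u$ in \eqref{eq:drop} yields $\Delta_j\le CG_{\rho+1}\le C\sigma^2e^{-c\rho}$.

Let $\bN_1$ and $\bN_2$ be the covariance matrices of $\bz_{P'}$ given $(\by_a,\bz_P)$ and given $(\by_a,\bz_P,\by_*)$. Then $\bN_1\succeq\bN_2\succeq\tau^2\bI$, and the mutual information is
\[
\tfrac12\log\frac{|\bN_1|}{|\bN_2|}\le\frac{\operatorname{tr}(\bN_1-\bN_2)}{2\tau^2}=\frac1{2\tau^2}\sum_{j\in P'}\Delta_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The only variable that conditions on $y(\bs_i)$ is $z_i$. Integrating $y(\bs_i)$ out leaves $z_i$ as a leaf with factor $f(z_i\mid\by_a)$, where $\by_a$ holds the knots of the cubes containing $\bs_i$. We apply Proposition~\ref{prop:tree} to this tree.

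The term for the root is zero. Each of the at most $nL$ other cubes contributes at most $Cn(\sigma^2/\tau^2)e^{-c\rho}$, by Proposition~\ref{prop:screen}. The leaf $z_i$ contributes at most
\[
\tfrac12\log\{1+\var(y(\bs_i)\mid\by_a)/\tau^2\}\le C(\sigma^2/\tau^2)(\kappa2^{-L})^{2\nu},
\]
by \eqref{eq:kriging}. Summing proves the error bound.

The latent entries of any column of $\bU$ lie on one path from the root. So an off-diagonal block of $\bW$ is nonzero only for an ancestor and a descendant. Reverse ordering eliminates descendants first and preserves this pattern. Each column of $\bV$ therefore has $\order(Lr)$ nonzeros, and each column of $\bU$ has $\order(Lr)$ nonzero latent entries. There are $\order(nLr)$ columns. A response lies in $3B$ for at most $3^d$ cubes per level, so the response rows of $\bU$ have $\order(nLr)$ nonzeros in total. The counts follow from $Lr=\order(\Lambda^{d+2})$.
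\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Write $\bSigma_P$ for the covariance matrix of $\bz_P$, and $\Gamma=1+n\sigma^2/\tau^2$, so that $\|\bSigma_P\|\le C\Gamma\tau^2$.

\emph{Step 1: perturbing one regression.}
Let $P=P(B)$. In the Gaussian law of $(\by_B,\by_{a(B)},\bz_P)$, replace the block $\bSigma_P$ by a symmetric matrix $\widetilde\bSigma_P$, and put $x=\|\widetilde\bSigma_P-\bSigma_P\|_F/\tau^2$. Suppose $x\le1/2$. The law of the latent values and the regression of $\bz_P$ on them are unchanged. The residual covariance, which was at least $\tau^2\bI$, changes by $\widetilde\bSigma_P-\bSigma_P$. The new law is therefore well defined. By \eqref{eq:psi} and the inequality $\psi(1/(1+t))\le2t^2$ for $|t|\le1/2$, its divergence from the true law is at most $x^2$. By the chain rule, using its conditional density for $\by_B$ increases the term for $B$ in \eqref{eq:tree} by at most $x^2$.

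Also, suppose $\KL(\normal(\mathbf 0,\bSigma_P)\|\normal(\mathbf 0,\widetilde\bSigma_P))\le\eta\le1/32$. Then \eqref{eq:psi} gives $|\lambda_i-1|\le1/2$ and $\sum_i(\lambda_i^{-1}-1)^2\le32\eta$, so
\begin{equation}\label{eq:frob}
x^2\le C\Gamma^2\eta .
\end{equation}

\emph{Step 2: auxiliary models.}
A \emph{patch} of level $l$ is the set of responses in a union of level-$l$ cubes that all lie in $3B$, for some level-$l$ cube $B$. In depth-first order, the responses of any other cube of the same level as $B$ are either all earlier or all later than $B$. Hence $P(B)$ is a patch of the same level as $B$. Each response belongs to $\order(1)$ patches per level.

Move each observed location to the center of its level-$L$ cube, and let $\bSigma_P^\circ$ be the resulting covariance matrices. For a patch $P$ of level $l$, apply the construction of Section~\ref{sec:construction} to the moved responses in $P$, with a larger resolution $\rho'$ and two changes.
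\begin{itemize}[itemsep=1pt]
\item Drop the levels below $l$, and merge the at most $3^d$ cubes of level $l$ into a single root.
\item Add the center of each level-$L$ cube to its knots (generic offsets avoid the centers), and let the responses in that cube condition directly on this value.
\end{itemize}
The leaf terms in \eqref{eq:tree} now vanish. By Proposition~\ref{prop:screen}, the other terms sum to at most $\eta_*=Cn^2L(\sigma^2/\tau^2)e^{-c\rho'}$ when the regressions are exact. Every set of responses that is conditioned on is a patch of level greater than $l$.

\emph{Step 3: recursion.}
Process the patches in the order $l=L,\ldots,0$. For each regression, use Step 1 with $\bSigma^\circ_{P'}$ replaced by $\widetilde\bSigma_{P'}$, the covariance matrix of the responses under the model already computed for the relevant patch $P'$. Let $\eta_l$ be the largest divergence between $\normal(\mathbf 0,\bSigma_P^\circ)$ and the computed model, over all patches $P$ of level at least $l$. Then $\eta_L=0$. By Step 1 and \eqref{eq:frob},
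\[
\eta_l\le\eta_*+CnL\Gamma^2\eta_{l+1},
\]
provided $\Gamma^2\eta_{l+1}$ is below a small constant. Since $(CnL\Gamma^2)^L=e^{\order(\Lambda^2)}$, we can take $\rho'=\order(\Lambda^2)$ so large that this proviso holds throughout and $CnL\Gamma^2\eta_0\le\epsilon/8$.

\emph{Step 4: the final model.}
Return to the original locations and graph, and compute the regression for each $\by_B$ with $\widetilde\bSigma_{P(B)}$ in place of $\bSigma_{P(B)}$. By \eqref{eq:holder} and Cauchy--Schwarz,
\[
\|\bSigma_P^\circ-\bSigma_P\|_F\le Cn\sigma^2(\kappa2^{-L})^{\beta/2}.
\]
By Step 1, the bound in Theorem~\ref{thm:upper} increases by at most
\[
2CnL\Gamma^2\eta_0+Cn^3L(\sigma^2/\tau^2)^2(\kappa2^{-L})^\beta .
\]
For $C_1$ large, this is at most $\epsilon/2$, each perturbation has $x\le1/2$, and the original bound is at most $\epsilon/2$.

\emph{Step 5: operation count.}
Let $m'=\order(L\rho'^{\,d+1})=\order(\Lambda^{2d+3})$ bound the number of knots on a path. As in Theorem~\ref{thm:upper}, the model for a patch $P$ has $\order(|P|m')$ columns and $\order(|P|m'^2)$ nonzeros. Its factor $\bV$ takes $\order(|P|m'^3)$ operations. By \eqref{eq:schur}, multiplying a vector by $\widetilde\bSigma_P^{-1}$ then takes $\order(|P|m'^2)$.

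To form a regression with response set $P'$, first condition all the knots on the path on $\bz_{P'}$, which takes $\order(m')$ such multiplications. Then condition on the ancestors by dense linear algebra. The cost is $\order((1+|P'|)m'^3)$. Within a patch $P$, the numbers $1+|P'|$ sum to $\order(L|P|)$, and the sizes of all patches sum to $\order(nL)$. The total is $\order(nL^2m'^3)=\order(n\Lambda^{6d+11})$, which also covers Step 4. Factorizing and evaluating the final model takes $\order(n(Lr)^3)=\order(n\Lambda^{3d+6})$ operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Let $\bQ=\bSigma^{-1}$, and let $\widehat\bQ$ be the precision matrix of $\adens(\bz)$.

\emph{Step 1: structure of $\widehat\bQ$.}
Under $\adens$, we have $\by=\bB_y\by+\bB_z\bz+\bD^{1/2}\bm\eta$ and $\bz=\bH\by+\bm\varepsilon$. Here $\bm\eta$ is standard normal and independent of $\bm\varepsilon$, $\bD$ is diagonal, and $\bH$ selects the observed locations. Put $\bF=\bH(\bI-\bB_y)^{-1}\bD^{1/2}$ and $\bR=\bD^{-1/2}\bB_z$. Then $(\bI-\bF\bR)\bz=\bF\bm\eta+\bm\varepsilon$, so
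\[
\widehat\bQ=(\bI-\bF\bR)'\bQ_0(\bI-\bF\bR),\qquad\bQ_0=(\bF\bF'+\tau^2\bI)^{-1}=\tau^{-2}\bI-\tau^{-4}\bH\bW^{-1}\bH'.
\]
Since $\|\bQ_0^{1/2}\|\le1/\tau$ and $\|\bQ_0^{1/2}\bF\|\le1$, unit vectors $\bu$ and $\bv$ satisfy
\begin{equation}\label{eq:perturb}
\tau^2|\bu'(\widehat\bQ-\bQ_0)\bv|\le\tau\|\bR\bu\|+\tau\|\bR\bv\|+\tau^2\|\bR\bu\|\|\bR\bv\| .
\end{equation}

We next bound row $j$ of $\bR$. Under $f$ and given $\by_{q_y(j)}$, let $v_j$ be the variance of $y_j$. Let $\mathbf c$ be the coefficient vector of the regression of $\bz_{q_z(j)}$ on $y_j$, and let $\bN\succeq\tau^2\bI$ be its residual covariance. By Bayes' rule, the coefficients of $y_j$ on $\bz_{q_z(j)}$ are $D_{jj}\bN^{-1}\mathbf c$, and $D_{jj}\le v_j$. By Cauchy--Schwarz, $v_jc_i^2\le\var(y(\bs_i)\mid\by_{q_y(j)})$. Hence
\[
\|\bR_{j\bullet}\|^2\le\tau^{-4}v_j\|\mathbf c\|^2\le\tau^{-4}\sum_{i\in q_z(j)}\var\big(y(\bs_i)\mid\by_{q_y(j)}\big).
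\]
This row has at most $|q_z(j)|$ nonzeros. So for any family of vectors $\bu$ with disjoint supports and entries at most $CM^{-d/2}$ in modulus,
\begin{equation}\label{eq:load}
\sum_{\bu}\|\bR\bu\|^2\le CT/(\tau^4M^d).
\end{equation}

\emph{Step 2: separators.}
Let $\ell=\lceil C_2\bar w\rceil$, with $C_2$ chosen below. For $c_1$ small, we have $\delta\le\delta_0$ and $\ell\delta\le1$. The grid then contains at least $(2\ell\delta)^{-d}$ disjoint \emph{blocks}, each consisting of $\ell^d$ \emph{tiles} of $M^d$ points. Fix one block.

In a graph of treewidth at most $w$, for any vertex set $Z$, one can delete at most $w+1$ vertices so that no remaining component contains more than half of $Z$ \citep{RS1986}. Apply this to the graph of $\bW$, with $Z$ the latent values at the points of the block. Group the components and the deleted vertices to split $Z$ into sets $X$ and $X'$, each containing at least a quarter of $Z$. Under $\normal(\mathbf 0,\bW^{-1})$, the two sets are independent given the deleted variables. Therefore the submatrix $(\bQ_0)_{XX'}$ has rank at most $w+1$.

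Call a tile $X$-rich if at least $1/8$ of its points lie in $X$, and define $X'$-rich likewise. Every tile is of at least one kind, and each kind accounts for at least $1/8$ of the tiles. If at least $1/16$ of the tiles are of both kinds, pair each of these with itself. Otherwise, the $X$-rich tiles make up between $1/8$ and $15/16$ of the block. In that case, the edge-isoperimetric inequality for the grid \citep{BL1991} gives at least $c\ell^{d-1}$ adjacent pairs consisting of an $X$-rich tile and a tile that is not $X$-rich, and hence is $X'$-rich.

In either case, for any constant $C_3\ge1$, we can retain $J_0\ge c(C_3)\ell^{d-1}$ pairs at mutual distances of at least $C_3\delta$. Apply Lemma~\ref{lem:test} to each pair. Collect the resulting vectors as the orthonormal columns of $\bPhi$, supported on $X$, and $\bPsi$, supported on $X'$.

\emph{Step 3: the true dependence across the separator.}
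Note that $M^d\delta^{2\nu}=\gamma\tau^2$. By \eqref{eq:test}, the diagonal entries of $\bPhi'\bK\bPsi$ are at least $c\gamma\tau^2$ in modulus. Because $q-2\nu>d$, its absolute off-diagonal row and column sums are at most $C\gamma\tau^2C_3^{2\nu-q}$. Fix $C_3$ so large that all singular values of $\bPhi'\bK\bPsi$ are at least $c\gamma\tau^2/2$. Then fix $C_2$ so that $J_0\ge2(w+1)$.

Also by \eqref{eq:test}, the matrices $\bK\bPhi$ and $\bK\bPsi$ have absolute row sums at most $CM^{d/2}\delta^{2\nu}$ and absolute column sums at most $CM^{3d/2}\delta^{2\nu}$. By Schur's test, their operator norms are at most $C\gamma\tau^2$. Now $\bPhi'\bPsi=\mathbf 0$, $\|\bQ\|\le\tau^{-2}$, and
\[
\tau^2\bQ=\bI-\tau^{-2}\bK+\tau^{-2}\bK\bQ\bK .
\]
Thus $\tau^2\bPhi'\bQ\bPsi$ differs from $-\tau^{-2}\bPhi'\bK\bPsi$ by at most $C\gamma^2$ in operator norm. For $c_1$ small, all its singular values are at least $c_2\gamma$, for a constant $c_2\in(0,1)$.

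The null space of $\bPhi'\bQ_0\bPsi$ has dimension at least $J_0/2$. Take a singular value decomposition of $\bPhi'\bQ\bPsi$ restricted to this null space. We obtain at least $J_0/2$ orthonormal vectors $\bu_j$ in the range of $\bPhi$, and as many orthonormal $\bv_j$ in the range of $\bPsi$, with
\[
\bu_j'\bQ_0\bv_j=0,\qquad\tau^2\bu_j'\bQ\bv_j\le-c_2\gamma .
\]

\emph{Step 4: summing over blocks.}
Collecting all blocks gives orthonormal families $(\bu_j)$ and $(\bv_j)$ of size $J\ge c\delta^{-d}/\bar w$. They lie in the spans of the disjointly supported vectors from Lemma~\ref{lem:test}. So \eqref{eq:load}, the assumption on $T$, and $n/M^d=\delta^{-d}$ give
\[
S:=\tau^2\sum_j\big(\|\bR\bu_j\|^2+\|\bR\bv_j\|^2\big)\le\frac{CT}{\tau^2M^d}\le Cc_1\gamma^2J .
\]
By \eqref{eq:perturb}, for $c_1$ small,
\begin{equation}\label{eq:trace}
\sum_j\tau^2\bu_j'(\widehat\bQ-\bQ)\bv_j\ge c_2\gamma J-\sqrt{2JS}-S/2\ge c_2\gamma J/2 .
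\end{equation}

Let $\lambda_i$ be the eigenvalues of $\bSigma^{1/2}\widehat\bQ\bSigma^{1/2}$. The left side of \eqref{eq:trace} is the trace of the product of $\bSigma^{1/2}\widehat\bQ\bSigma^{1/2}-\bI$ with a matrix of rank at most $J$ and norm at most 1, because $\|\tau\bQ^{1/2}\|\le1$. It is therefore at most the sum of the $J$ largest values of $|\lambda_i-1|$. By \eqref{eq:psi}, $|\lambda-1|\le x+4\psi(\lambda)/x$ for every $x\in(0,1]$. Hence
\[
c_2\gamma J/2\le Jx+8\KL_z/x .
\]
Taking $x=c_2\gamma/4$ gives $\KL_z\ge c_2^2\gamma^2J/128$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) In a standard approximation, knots integrate out, and $\adens(\bz)=\prod_if(z_i\mid\bz_{q_i})$ for sets $q_i$ of earlier responses. Hence
\[
2\KL_z=\sum_i\log\{1+\var(y(\bs_i)\mid\bz_{q_i})/\tau^2\}-\log|\bI+\bK/\tau^2| .
\]
The covariance matrix of $|q_i|$ process values has norm at most $|q_i|$. So conditioning on their noisy versions multiplies the variance of any linear functional by at least $(1+|q_i|/\tau^2)^{-1}$. By convexity, the sum is at least $n\log\{1+1/(m+\tau^2)\}$.

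For the determinant, cover $[0,1)^d$ by the bases of cells of width $h\asymp J^{-1/d}$ having at most $J$ knots in total, where $J\ge p^d$. By \eqref{eq:kriging}, $\bK$ is the sum of a matrix of rank at most $J$ and a positive semidefinite matrix of trace at most $CnJ^{-2\nu/d}$. Its $j$th largest eigenvalue is therefore at most $Cnj^{-1-2\nu/d}$. It follows that
\[
\log|\bI+\bK/\tau^2|\le\sum_j\log\big(1+Cnj^{-1-2\nu/d}\big)\le Cn^{d/(2\nu+d)}.
\]

(b) Here $T=0$ and $\bR=\mathbf 0$, so the proof of Proposition~\ref{prop:tradeoff} does not use the values of the regression coefficients or variances. Take $M=\lceil C_4kn^{-\zeta}\rceil$ with a large constant $C_4\ge M_0$. Then $\delta\to0$, and $\gamma\to0$ because $(2\nu+d)\zeta>1$. If the width were at most $\lfloor(c_1/\delta)^{d-1}\rfloor$, Proposition~\ref{prop:tradeoff} would give
\[
\KL_z\ge c\,n^2\delta^{4\nu+d+1}\ge c\,C_4^{4\nu+d+1}>1 .
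\]

(c) The width in reverse ordering is at most $m$ \citep[Prop.~6]{KG2021}. Let $r_j$ be the distance from $\bs_j$ to its farthest conditioning neighbor. At least one neighbor is latent, so \eqref{eq:holder} gives $T\le Cm^2\sum_jr_j^\beta$. A box of diameter $x$ contains at most $m$ locations with $r_j>x$, since the last of $m+1$ such locations would have $m$ earlier neighbors within distance $x$. Thus
\[
\#\{j:r_j>x\}\le\min(n,Cmx^{-d}).
\]
As $\beta<d$, integrating this bound gives $T\le Cm^2n(m/n)^{\beta/d}$. Choose $M$ such that $\gamma\in[c_1/2,c_1]$, so that $\delta\asymp n^{-1/(2\nu+d)}$. For $m\le n^a$ with $a$ small, all conditions of Proposition~\ref{prop:tradeoff} hold with $w=m$, and the claim follows.

(d) Take $M=\lfloor c_1k/\bar w\rfloor$, which is at least $M_0$ by the upper bound on $w$, and take $\tau^2=n\delta^{2\nu+d}/c_1$. Then $\gamma=c_1$ and $\delta\asymp1/\bar w$. The conclusion of Proposition~\ref{prop:tradeoff} would be $\KL_z\ge cw>1$. Its assumption on $T$ must therefore fail, and so
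\[
\sum_j|q_z(j)|^2\ge T>c_1^3\tau^2n/\bar w\ge c\,n^2w^{-(2\nu+d+1)/(d-1)} .\qedhere
\]
\end{proof}

\end{document}
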